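# Finite-time Analysis of UCB1 by Wald's Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer, Cesa-Bianchi and Fischer proved that the policy UCB1 has logarithmic regret after every number of plays, for all reward distributions on $[0,1]$. The usual proofs choose a critical sample size, list the ways in which a suboptimal machine can still be played beyond it, and apply tail bounds to both that machine and the optimal one. We give a proof with no critical sample size, no such list, and no tail bound for suboptimal machines. It multiplies the index of a machine by its number of plays and takes expectations. The argument recovers the original theorem and lowers its leading constant from 8 to 2, which is the best possible for this policy.

**Keywords:** bandit problems, upper confidence bounds, Wald's identity, finite-time regret

## 1. Introduction

A gambler who faces several machines with unknown payoffs can learn about them only by playing them, and so must spend some plays on inferior ones. The multiarmed bandit problem asks how much this has to cost.

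There are $K\ge 2$ machines, and the $s$-th play of machine $i$ pays $X_{i,s}\in[0,1]$. All rewards are independent, and those of machine $i$ share an unknown distribution with mean $\mu_i$. Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. A *policy* selects each machine in the light of the rewards already seen. If it gives $T_i(n)$ of the first $n$ plays to machine $i$, its *regret* is

$$R_n=\sum_{i:\Delta_i>0}\Delta_i\,\mathbb E[T_i(n)].$$

Lai and Robbins (1985) showed that, in parametric models, the optimal asymptotic growth of $R_n$ is logarithmic. Agrawal (1995) attained this order with indices computed from sample means. Auer, Cesa-Bianchi and Fischer (2002) then proved a logarithmic bound, valid for every $n$, for a policy of this kind called UCB1.

The simplest proof of their bound that we know is the streamlined form of their argument in Bubeck and Cesa-Bianchi (2012, Theorem 2.1). It has four parts.

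- (a) Choose the critical sample size $\lceil 8\ln n/\Delta_i^2\rceil$, and count the plays of machine $i$ before and after it separately.
- (b) Show that a play of machine $i$ forces one of three events: the optimal machine is underestimated, machine $i$ is overestimated, or the critical size has not been reached.
- (c) Bound the probability of the first event by a tail inequality and a union bound.
- (d) Do the same for the second event.

Audibert, Munos and Szepesvári (2009) and Lattimore and Szepesvári (2020, Chapter 7) carry out (d) at a single sample size. Slivkins (2019) and Krishnamurthy (2025) collect all the deviations in one event and aim at the order of growth. Each of these proofs needs the average reward of machine $i$ to concentrate.

Our proof keeps (c) and does without (a), (b) and (d). The idea is to work with the *total* reward of machine $i$. An average over an adaptively chosen number of plays is biased, which is why it is normally controlled by a tail bound. The total, on the other hand, has expectation exactly $\mu_i\mathbb E[T_i(n)]$. This is Wald's identity, the same fact that allows $R_n$ to be read as an expected loss of reward. One comparison of indices bounds the total from below, and taking expectations gives a linear inequality for $\mathbb E[T_i(n)]$.

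The ingredients have precedents. Part (c) is the estimate of Auer et al. (2002), and we prove it again below. Looking at the last play of a machine is a standard device (see Slivkins, 2019, Section 1.3.3). Honda and Takemura (2015) and Garivier, Hadiji, Ménard and Stoltz (2022) bound expected first-passage times of random walks as one step in much longer analyses of divergence-based policies. Ren and Zhang (2024) obtain the sharp leading constant with a bounded second-order term, for Gaussian rewards and a known horizon. One of their auxiliary lemmas on Brownian motion replaces a square root by a tangent line and applies Wald's identity, as our last step does, although they count suboptimal plays by summing Gaussian tails. The leading constant 2 is also known from longer or asymptotic analyses of this index and closely related ones (Garivier & Cappé, 2011; Lattimore & Szepesvári, 2020, Chapter 8; Fan & Glynn, 2022). To our knowledge, the direct argument given here and the resulting bound (2) are new.

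## 2. Main results

Let $S_i(t)$ be the total reward paid by machine $i$ during the first $t$ plays. Figure 1 describes UCB1 in this notation.

> **Policy:** UCB1.
>
> **Initialization:** Give one of the first $K$ plays to each machine.
>
> **Loop:** For $t=K,K+1,\dots$, give play $t+1$ to a machine $i$ with the largest index
> $$U_i(t)=\frac{S_i(t)}{T_i(t)}+\sqrt{\frac{2\ln t}{T_i(t)}}.$$

*Figure 1.* The policy UCB1 of Auer et al. (2002). Ties are broken by any rule that does not look at unseen rewards.

The theorem to be proved is the following.

**Theorem 1** (Auer et al., 2002, Theorem 1)**.** *Let $K\ge2$, and let the reward distributions be any distributions on $[0,1]$. For every $n\ge1$, the regret of* UCB1 *satisfies*

$$R_n\le 8\sum_{i:\Delta_i>0}\frac{\ln n}{\Delta_i}+\Big(1+\frac{\pi^2}{3}\Big)\sum_{j=1}^K\Delta_j. \tag{1}$$

Our argument leads directly to a stronger statement.

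**Theorem 2.** *Under the same assumptions, for every $n\ge1$ and every machine $i$ with $\Delta_i>0$,*

$$\Delta_i\,\mathbb E[T_i(n)]\le\frac{2\ln n}{\Delta_i}+\frac{\pi^2}{3}. \tag{2}$$

*Remark.* The constant 2 cannot be lowered. Take two machines with constant rewards $\mu_1>\mu_2$, and break ties deterministically. Let $t+1$ be the last play of machine 1 among the first $n$. By (2), $T_1(t)=n-O(\ln n)$, so $t/n\to1$ and $U_1(t)\to\mu_1$ as $n\to\infty$. The inequality $U_2(t)\le U_1(t)$ then gives $T_2(n)\ge(2-o(1))\ln n/\Delta_2^2$.

Auer et al. remark that their bound survives without independence. Wald's identity may then fail, because one machine can reveal the future rewards of another. Appendix A covers this extension by putting a second tail bound in place of the identity.

**Theorem 3.** *Bound* (1) *holds for all rewards in $[0,1]$ that satisfy $\mathbb E[X_{i,s}\mid X_{i,1},\dots,X_{i,s-1}]=\mu_i$ for all $i$ and $s$, whatever the dependence between machines.*

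## 3. Proofs

Fix a machine with mean $\mu^*$. Write $U^*(t)$ for its index and $\bar X^*_s$ for the average of its first $s$ rewards. The indicator of an event is denoted by $\mathbf 1\{\cdot\}$. We use two classical facts.

**Fact 1** (Hoeffding, 1963)**.** *Suppose that $Y_1,\dots,Y_s$ take values in $[0,1]$ and that $\mathbb E[Y_k\mid Y_1,\dots,Y_{k-1}]=\mu$ for each $k$. Let $\bar Y$ be their average. For $a\ge0$, each of $\mathbb P\{\bar Y\le\mu-a\}$ and $\mathbb P\{\bar Y\ge\mu+a\}$ is at most $e^{-2sa^2}$.*

**Fact 2** (Wald, 1944)**.** *With independent rewards, $\mathbb E[S_i(n)]=\mu_i\,\mathbb E[T_i(n)]$ for every policy.*

Indeed, $S_i(n)=\sum_{s=1}^nX_{i,s}\mathbf 1\{T_i(n)\ge s\}$. The event $T_i(n)\ge s$ is decided without seeing $X_{i,s}$, so it is independent of $X_{i,s}$.

**Proof of Theorem 2:** Let $W=\sum_{t\ge K}t\,\mathbf 1\{U^*(t)<\mu^*\}$. After $t$ plays the optimal machine has between $1$ and $t$ samples, so Fact 1 gives

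$$\mathbb E[W]\le\sum_{t\ge2}t\sum_{s=1}^t\mathbb P\Big\{\bar X^*_s+\sqrt{\tfrac{2\ln t}{s}}<\mu^*\Big\}\le\sum_{t\ge2}t^2\cdot t^{-4}=\frac{\pi^2}{6}-1. \tag{3}$$

Write $T=T_i(n)$ and $S=S_i(n)$. If $T\ge2$, let $t+1$ be the last play of machine $i$ among the first $n$, so that $t\ge K$ and $T_i(t)=T-1\le t$. Then

$$(T-1)\mu^*-W\;\le\;(T-1)\,U^*(t)\;\le\;(T-1)\,U_i(t)\;=\;S_i(t)+\sqrt{2(T-1)\ln t}.$$

The first inequality holds because $\mu^*-U^*(t)\le\mathbf 1\{U^*(t)<\mu^*\}$, and the second because machine $i$ was chosen. Hence

$$\mu^*T-S\;\le\;1+W+\sqrt{2T\ln n}, \tag{4}$$

which is also obviously true when $T\le1$.

By Fact 2, the left side of (4) has expectation $\Delta_i\mathbb E[T]$. By the inequality of arithmetic and geometric means, $\sqrt{2T\ln n}\le\Delta_iT/2+(\ln n)/\Delta_i$. Taking expectations in (4) and using (3), we get

$$\Delta_i\,\mathbb E[T]\le\frac{\pi^2}{6}+\frac{\Delta_i\,\mathbb E[T]}{2}+\frac{\ln n}{\Delta_i},$$

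which rearranges to (2). □

**Proof of Theorem 1:** For $n=1$, the regret is at most $\sum_j\Delta_j$. For $n\ge2$, sum (2) over the suboptimal machines and use $\pi^2/3<6\ln2\le6(\ln n)/\Delta_i$. □

## 4. Conclusions

The finite-time bound for UCB1 follows by taking expectations in the single inequality (4), which holds for every sequence of rewards. Concentration is used once, for the lower tail of the optimal machine. Suboptimal machines are handled through their means alone.

This also explains the better constant. The standard proof pays for the confidence radius of machine $i$ twice, once as a term of the index and once as a bound on the estimation error. Here the error of the total reward has mean zero, so the radius is paid for once, and 8 becomes $8/2^2=2$.

The gaps $\Delta_i$ do not appear in (4). Summing it over the suboptimal machines, applying the Cauchy–Schwarz inequality with $\sum_iT_i(n)=n$, and taking expectations therefore also gives the distribution-free bound

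$$R_n\le\sqrt{2(K-1)\,n\ln n}+(K-1)\frac{\pi^2}{6}.$$

## Appendix A: Proof of Theorem 3

Fix $i$ with $\Delta_i>0$, and keep the notation $T$, $S$ and $W$. It suffices to show that

$$\Delta_i\,\mathbb E[T]\le\frac{8\ln n}{\Delta_i}+\Delta_i. \tag{5}$$

For $n\le14$ this follows from $T\le n\le1+8\ln n$ and $\Delta_i\le1$, so let $n\ge15$.

Neither (3) nor (4) used independence, so only Fact 2 has to be replaced. By Fact 1, the probability that $X_{i,1}+\dots+X_{i,s}>s\mu_i+\sqrt{s\ln n}$ for some $s\le n$ is at most $n\cdot n^{-2}$. Since $S-\mu_iT\le n$ always holds,

$$\mathbb E[S-\mu_iT]\le1+\mathbb E\big[\sqrt{T\ln n}\big].$$

Add this to the expectation of (4). Using (3), the inequality $1+\sqrt2<\sqrt6$, and the inequality of the means, we obtain

$$\Delta_i\,\mathbb E[T]\le1+\frac{\pi^2}{6}+\mathbb E\big[\sqrt{6T\ln n}\big]\le1+\frac{\pi^2}{6}+\frac{\Delta_i\,\mathbb E[T]}{2}+\frac{3\ln n}{\Delta_i}.$$

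Thus $\Delta_i\mathbb E[T]\le6(\ln n)/\Delta_i+2+\pi^2/3$. As $2+\pi^2/3<2\ln15\le2(\ln n)/\Delta_i$, this proves (5). □

## References

Agrawal, R. (1995). Sample mean based index policies with $O(\log n)$ regret for the multi-armed bandit problem. *Advances in Applied Probability, 27*, 1054–1078.

Audibert, J.-Y., Munos, R., & Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science, 410*, 1876–1902.

Auer, P., Cesa-Bianchi, N., & Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning, 47*, 235–256.

Bubeck, S., & Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning, 5*, 1–122.

Fan, L., & Glynn, P. W. (2022). The typical behavior of bandit algorithms. arXiv:2210.05660.

Garivier, A., & Cappé, O. (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. In *Proceedings of the 24th Annual Conference on Learning Theory* (pp. 359–376).

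Garivier, A., Hadiji, H., Ménard, P., & Stoltz, G. (2022). KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *Journal of Machine Learning Research, 23*. arXiv:1805.05071.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Honda, J., & Takemura, A. (2015). Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *Journal of Machine Learning Research, 16*, 3721–3756.

Krishnamurthy, V. (2025). Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem. arXiv:2512.18409.

Lai, T. L., & Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics, 6*, 4–22.

Lattimore, T., & Szepesvári, C. (2020). *Bandit algorithms*. Cambridge: Cambridge University Press.

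Ren, H., & Zhang, C.-H. (2024). On Lai's upper confidence bound in multi-armed bandits. arXiv:2410.02279.

Slivkins, A. (2019). Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning, 12*, 1–286. arXiv:1904.07272.

Wald, A. (1944). On cumulative sums of random variables. *Annals of Mathematical Statistics, 15*, 283–296.
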